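\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\title{Optimal Rates for Private Linear Regression\\ from a Moment Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

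\begin{document}
\maketitle

\begin{abstract}
Bombari, Luo, Seroussi and Mondelli showed that one pass of clipped, noisy gradient descent attains the minimax risk $\gamma+\gamma^2/\rho^2$ for Gaussian linear regression under $\rho^2/2$ zero concentrated differential privacy, when the dimension $d$ and the sample size $n$ diverge with $d/n\to\gamma$. Their proof rests on a deterministic equivalent for the trajectory, obtained through a diffusion, resolvents, a net and a stopping time. We give short proofs of the deterministic equivalent and of the rate that use none of these tools. Each reduces to a scalar recursion for an $L^p$ norm, and neither depends on the other. We also derive the matching lower bound from one integration by parts. The original statements are recovered in full, and the rate $d/n+d^2/(\rho n)^2$ is shown to hold for all $n$, $d$ and $\rho$.
\end{abstract}

\section{Introduction}

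In differentially private (DP) linear regression, one observes $n$ independent pairs $(x_k,y_k)$ with $y_k=x_k^\top\theta^*+z_k$, and must estimate $\theta^*\in\R^d$ while revealing little about any one pair. If the inputs have covariance $\Sigma$, an estimate $\theta$ is judged by its excess test risk
\begin{equation}\label{eq:risk}
 \cR(\theta)=\tfrac12(\theta-\theta^*)^\top\Sigma(\theta-\theta^*).
\end{equation}
Private gradient descent (DP-GD) limits the influence of a sample by clipping its gradient and then adding noise. A threshold so large that clipping almost never occurs is convenient to analyze, but it costs logarithmic factors in the risk.

\citet{blsm} removed these factors by treating a threshold of the same order as a typical gradient. They work with $\rho^2/2$ zero concentrated DP (zCDP) in the regime $d/n\to\gamma$. Their main result is that, for well-conditioned Gaussian data and small $\gamma$, one-pass DP-GD with a harmonic learning rate has risk of order
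\begin{equation}\label{eq:rate}
 \gamma+\frac{\gamma^2}{\rho^2},
\end{equation}
and that no private algorithm does better (Theorems 2 and 3 there). The upper bound is deduced from their Theorem 1, which says that the risk follows a system of $d$ ordinary differential equations (ODEs).

Most of the effort goes into this ODE approximation. The iterates are compared with a stochastic differential equation (SDE) through quadratic forms of the resolvent of $\Sigma$. Four martingales and three error terms are bounded up to a stopping time, simultaneously over a net on a complex contour. The stopping time is then removed, and the SDE is compared with an integro-differential equation whose solution is identified with the ODEs. Several of these steps are imported from \citet{marshall} and \citet{cpps}. The purpose of this paper is to show that one can work with the iterates directly.

\subsection{Main results and contributions}

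We reprove Theorems 1, 2 and 3 of \citet{blsm}, for the same algorithm and with the same numbering.
\begin{enumerate}[leftmargin=*]
\item We obtain the deterministic equivalent (Theorem~\ref{thm:deteq}) from one martingale and one Gronwall inequality. The point is to take the $L^p$ norm of the error in each quadratic statistic \emph{before} taking the supremum over statistics. This makes the SDE, the resolvents, the net and the stopping time unnecessary. In expectation, the error improves from $\log^2 n/\sqrt n$ to $1/\sqrt n$.

\item We obtain the upper bound \eqref{eq:rate} (Theorem~\ref{thm:upper}) without any ODE, by showing that the potential $\cosh|\theta-\theta^*|-1$ contracts at each step, up to noise. The bound holds in expectation and with high probability, for all $n,d,\rho$. This settles the question, raised in the discussion section of \citet{blsm}, of whether the rate persists outside the proportional regime.

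\item We obtain both terms of the minimax lower bound (Theorem~\ref{thm:lower}) from one prior and one identity. Here the ingredients are known, and we only shorten the argument.
\end{enumerate}
Beyond elementary calculus and probability, the three proofs quote only the textbook Gaussian moment bounds \eqref{eq:gauss}.

\section{Related work}

\paragraph{DP optimization.}
Rates for private linear regression that are optimal up to logarithms appear in \citet{cai21,varshney,brown}; see \citet{chang} for a recent treatment based on the Huber loss. The algorithm studied here, its ODE description and the choice of a harmonic schedule for it are due to \citet{blsm}. Its privacy comes from amplification by iteration \citep{feldman}.

\paragraph{Learning in high dimensions.}
The comparison of gradient methods with a diffusion through resolvent statistics was developed by \citet{ppap,cp,cpps}. It was extended to clipping by \citet{marshall}, who introduced the factors $\mu_c,\nu_c$ used below, and it remains in use \citep{garcia}. The shortest version we know, that of \citet{cp}, has neither clipping nor private noise and already needs the SDE, the net and the stopping time. We keep from this line of work the Doob decomposition of a closed family of quadratic statistics. Gronwall bounds on moments are familiar when finitely many statistics suffice \citep{wang,goldt}, and statistics indexed by powers of $\Sigma$ appear in \citet{yoshida}.

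\paragraph{Moments and Lyapunov functions.}
Lemma~\ref{lem:rio} is an inequality of \citet{rio}. \citet{huang} apply its matrix form step by step to random products, much as we do in Theorem~\ref{thm:upper}. Exponential potentials are a classical device for processes with a bounded restoring drift \citep{hajek}, and \citet{gadat} use them for stochastic gradients without strong convexity. Our potential is of this type. The curvature that label noise gives to a Lipschitz loss is also exploited by \citet{pesme}.

\paragraph{Minimax lower bounds.}
Our starting identity is the one behind the van Trees inequality \citep{gill}, which was applied under privacy constraints by \citet{barnes} and \citet{ccv}. Bounding the correlation of an estimator with the score of one sample is the tracing argument of \citet{cai21}. The $\chi^2$ bound that adapts it to zCDP is taken from \citet{blsm}, and we include its proof.

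\section{Preliminaries}

\paragraph{Notation.}
We write $|v|$ for the Euclidean norm, $\|X\|_p=(\E|X|^p)^{1/p}$ for the norm of a random variable, $\gamma_n=d/n$, and $\clip_m(a)=\max(-m,\min(a,m))$. The covariance has orthonormal eigenvectors $\omega_i$ with eigenvalues $\lambda_i\in[\lambda_{\min},\lambda_{\max}]$. Constants $C$ may change between occurrences and never depend on $n,d,k,p$. \emph{Overwhelming probability} means probability $1-e^{-\omega(\log d)}$. All our tail bounds come from Markov's inequality in the form
\begin{equation}\label{eq:markov}
 \P\big(|X|>e\|X\|_p\big)\le e^{-p}.
\end{equation}

\paragraph{Linear regression.} We use the following model throughout.

\begin{assumption}[Data distribution]\label{ass:data}
The variables $x_k\sim\mathcal N(0,\Sigma)$ and $z_k\sim\mathcal N(0,\zeta^2)$ are all independent, $y_k=x_k^\top\theta^*+z_k$, and $\tr\Sigma=d$. The numbers $\lambda_{\max}$, $|\theta^*|$, $\zeta$ and $1/\zeta$ are at most a constant $B\ge1$.
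\end{assumption}

\paragraph{Differential privacy.}
Let $\mathrm D_\alpha(P\|Q)=(\alpha-1)^{-1}\log\E_Q(\diff P/\diff Q)^\alpha$. An algorithm $\cM$ is \emph{$\rho^2/2$-zCDP} \citep{bun} if $\mathrm D_\alpha(\cM(\cD)\|\cM(\cD'))\le\alpha\rho^2/2$ for every $\alpha>1$ and all datasets $\cD,\cD'$ that differ in one sample.

\section{DP-GD and deterministic equivalent}\label{sec:deteq}

Fix $c,\rho>0$ and a non-increasing schedule $\tilde\eta:[0,1]\to[0,\infty)$. For $1\le k\le n$, set
\[
 \eta_k=\tilde\eta(k/n)/n,\qquad \sigma_k^2=(\eta_k^2-\eta_{k+1}^2)/\rho^2,\qquad s_k=2c\sqrt d\,\sigma_k,
\]
with the convention $\eta_{n+1}=0$. DP-GD starts at $\theta_0=0$, draws independent vectors $b_k\sim\mathcal N(0,I)$, iterates
\begin{equation}\label{eq:alg}
 \theta_k=\theta_{k-1}-h_k+s_kb_k,\qquad
 h_k=\min\Big(\eta_k,\frac2{|x_k|^2}\Big)\clip_{c\sqrt d/|x_k|}\big(x_k^\top\theta_{k-1}-y_k\big)\,x_k,
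\end{equation}
and releases $\theta_n$. This is Algorithm 1 of \citet{blsm}, with their noise schedule and with gradients clipped to length $c\sqrt d$.

We recall why it is $\rho^2/2$-zCDP, although no proof below uses this. Take two chains $\theta_j=\Phi_j(\theta_{j-1})+s_jb_j$ with the same start and $1$-Lipschitz maps. Suppose the maps agree except at step $k$, where they differ by at most $\delta$ at every point. By Theorem 22 of \citet{feldman}, the final iterates satisfy $\mathrm D_\alpha\le\alpha\delta^2/(2\sum_{j\ge k}s_j^2)$. The maps in \eqref{eq:alg} are $1$-Lipschitz, since their Jacobians are $I-ax_jx_j^\top$ with $0\le a\le 2/|x_j|^2$. Taking $\delta=2c\sqrt d\,\eta_k$ gives $\alpha\rho^2/2$.

\begin{assumption}[Hyper-parameter scaling]\label{ass:hyper}
The number $c$ is fixed, and $\tilde\eta^2$ and its first two derivatives are bounded in absolute value, uniformly in $n$ and $d$.
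\end{assumption}

At a point with risk $R$, the residual of a fresh sample is $r\sim\mathcal N(0,2R+\zeta^2)$. Put
\begin{equation}\label{eq:muphi}
 \mu(R)=\P(|r|\le c),\qquad \varphi(R)=\tfrac12\E\min(r^2,c^2).
\end{equation}
In the notation of \citet{blsm}, $\mu=\mu_c$ and $\varphi(R)=\nu_c(R)(R+\zeta^2/2)$. Both functions are bounded. They are also Lipschitz on $[0,\infty)$: writing $r=\sqrt{2R+\zeta^2}\,G$ with $G\sim\mathcal N(0,1)$ gives $|\mu'|\le\zeta^{-2}$ and $|\varphi'|\le1$.

\begin{definition}[Deterministic equivalent]\label{def:ode}
Let $\bar\eta=\min(\tilde\eta,2/\gamma_n)$ and $\tilde\sigma^2=-(\tilde\eta^2)'/\rho^2$. On $[0,1]$, define $R=\frac1d\sum_i\lambda_iD_i$ by
\begin{equation}\label{eq:ode}
 D_i'=-2\lambda_i\bar\eta\,\mu(R)D_i+\lambda_i\gamma_n\bar\eta^2\varphi(R)+2c^2\gamma_n^2\tilde\sigma^2,
 \qquad D_i(0)=\tfrac d2(\omega_i^\top\theta^*)^2 .
\end{equation}
Set $R_k=R(k/n)$ for $k<n$, and $R_n=R(1)+2c^2\tilde\eta^2(1)\gamma_n^2/\rho^2$.
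\end{definition}

The extra term in $R_n$ accounts for the noise of the last step, which is larger than the others if $\tilde\eta(1)>0$.

\begin{theorem}\label{thm:deteq}
Suppose that Assumptions~\ref{ass:data} and~\ref{ass:hyper} hold, $\rho=\Theta(1)$ and $\gamma_n\to\gamma\in(0,\infty)$. For all $2\le p\le2\sqrt d$,
\begin{equation}\label{eq:main}
 \max_{0\le k\le n}\|\cR(\theta_k)-R_k\|_p\le\frac{Cp}{\sqrt n}.
\end{equation}
In particular,
\[
 \sup_{t\in[0,1)}\big|\cR(\theta_{\lfloor tn\rfloor})-R(t)\big|=O\Big(\frac{\log^2n}{\sqrt n}\Big),\qquad
 \sup_{t\in[0,1)}\big|\E\cR(\theta_{\lfloor tn\rfloor})-R(t)\big|=O\Big(\frac1{\sqrt n}\Big),
\]
the first with overwhelming probability. The same two bounds hold for $|\cR(\theta_n)-R_n|$ and $|\E\cR(\theta_n)-R_n|$.
\end{theorem}

This contains Theorem 1 of \citet{blsm} and their proposition on the last iterate. No lower bound on $\lambda_{\min}$ is needed.

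\paragraph{Proof ideas for Theorem~\ref{thm:deteq}.}
Let $u_k=\theta_k-\theta^*$. We follow $\frac12u_k^\top Au_k$ for every contraction $A$ that is diagonal in the basis $(\omega_i)$. Its drift involves only the statistics attached to $\Sigma A$ and $\Sigma$, which belong to the same family after scaling. Let $E_k$ be the largest $L^p$ distance between such a statistic and its ODE value. The supremum is outside the norm, so we only estimate the martingale of one fixed $A$. The increments of that martingale grow with $|u_k|$, but $|u_k|^2/2$ is the statistic $A=I$, so $E_k$ itself controls them. The result is $E_k\le Cp/\sqrt n+\frac Cn\sum_{j<k}E_j$. Appendix~\ref{app:deteq} has the full proof.

\section{Optimal rates}\label{sec:rates}

The results of this section hold for every $n,d\ge1$ and $\rho>0$.

\subsection{Harmonic schedule}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass:data} holds and $\lambda_{\min}\ge1/B$, and fix any $c>0$. There are constants $\beta,K,C$, depending only on $B$ and $c$, such that DP-GD with
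\begin{equation}\label{eq:harmonic}
 \tilde\eta(t)=\frac{\beta}{t+\tau},\qquad K\le\frac{\tau}{\gamma_n+\gamma_n/\rho}\le3K,
\end{equation}
satisfies
\begin{equation}\label{eq:upper}
 \cR(\theta_n)\le C\Big(\gamma_n+\frac{\gamma_n^2}{\rho^2}\Big)
\end{equation}
both in expectation and with probability at least $1-e^{-2\sqrt d}$.
\end{theorem}

When $\gamma_n\to\gamma$, the choice $\tau=2K(\gamma+\gamma/\rho)$ is admissible for large $n$, and we recover Theorem 2 of \citet{blsm}.

\paragraph{Proof ideas for Theorem~\ref{thm:upper}.}
On average, a clipped step pulls $u=\theta-\theta^*$ towards the origin by at least $\kappa\eta_k\min(|u|,1)$, for a constant $\kappa>0$. This pull saturates, so it does not contract $|u|^2$ at a uniform rate. It does contract $V(u)=\cosh|u|-1$, because
\begin{equation}\label{eq:cosh}
 \cosh a-1=\sinh a\,\tanh(a/2)\le\sinh a\,\min(a,1)\qquad(a\ge0).
\end{equation}
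Thus $\|V(u_k)\|_p$ obeys the usual recursion of strongly convex stochastic optimization, which telescopes for harmonic steps. We can take $p$ as large as $2\sqrt d$ because only a fraction $O(1/d)$ of the squared step size falls in any given direction. Appendix~\ref{app:upper} has the full proof.

The appendix of \citet{blsm} also gives a version of their theorem in which the eigenvalues may depend on $\gamma$, with the bound $O((\lambda_{\max}\gamma+\gamma^2/\rho^2)/\lambda_{\min}^4)$. That version follows from Theorem~\ref{thm:deteq} and the next statement, which has a better power of $\lambda_{\min}\le1$. It is proved in Appendix~\ref{app:eig}.

\begin{proposition}\label{prop:eig}
Let $\lambda_{\min}>0$, $R(0)+\zeta^2/2\le M$ and $c=1$. There is a harmonic schedule for which $R_n\le C_M(\lambda_{\max}\gamma_n+\gamma_n^2/\rho^2)/\lambda_{\min}^2$, where $C_M$ depends only on $M$.
\end{proposition}

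\subsection{Minimax rates}

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass:data} holds and $\lambda_{\min}\ge1/B$. There is a constant $C$, depending only on $B$, such that every $\rho^2/2$-zCDP algorithm $\cM$ satisfies
\[
 \sup_{|\theta^*|<1}\E\,\cR(\cM(\cD))\ge\frac1C\min\Big(1,\ \gamma_n+\frac{\gamma_n^2}{\rho^2}\Big).
\]
\end{theorem}

When $\gamma+\gamma^2/\rho^2$ is bounded, this gives Theorem 3 of \citet{blsm}.

\paragraph{Proof ideas for Theorem~\ref{thm:lower}.}
Under a smooth prior, the expected inner product of the estimation error with the total score is exactly $d$. We bound the contribution of the data in two ways. Cauchy--Schwarz applied to the whole sample gives the term $\gamma_n$. Privacy applied to one sample at a time gives the term $\gamma_n^2/\rho^2$. Appendix~\ref{app:lower} has the full proof.

\section{Discussion and future directions}

The optimal rate and the deterministic equivalent turn out to be separate facts. The first needs only a lower bound on the mean pull of a clipped step. The second needs its value to leading order. We have not revisited the results of \citet{blsm} on polynomial schedules and power-law spectra. Those are analyses of the system \eqref{eq:ode}, and Theorem~\ref{thm:deteq} supplies the probabilistic input they require.

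The constant in Theorem~\ref{thm:upper} is not optimized, and it contains the initial potential $\cosh|\theta^*|-1$. Finding the sharp finite-sample dependence on $|\theta^*|$, $\zeta$ and the condition number is left open here.

\appendix

\section{Auxiliary lemmas}\label{app:aux}

Constants in this section depend only on $B$. For $x\sim\mathcal N(0,\Sigma)$, a unit vector $\ell$, a symmetric matrix $A$ of operator norm at most $1$, and $p\ge2$, we have
\begin{equation}\label{eq:gauss}
 \|\ip{\ell,x}\|_p+\big\||x|-\sqrt d\big\|_p\le C\sqrt p,\qquad
 \|x^\top Ax-\tr(\Sigma A)\|_p\le Cp\sqrt d .
\end{equation}
These are the moment forms of Gaussian concentration and the Hanson--Wright inequality \citep[Theorems 6.3.2 and 6.2.1]{vershynin}. They also apply to $b_k$, with $I$ in place of $\Sigma$.

\begin{lemma}[\citealp{rio}]\label{lem:rio}
If $p\ge2$, $X,Y\in L^p$ and $\E[Y\mid X]=0$, then $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$.
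\end{lemma}
\begin{proof}
We may assume $\|X\|_p>0$. The function $g(t)=\E|X+tY|^p$ is convex with $g'(0)=0$, so it is positive. Then $f=g^{2/p}$ has $f'(0)=0$ and, by H\"older's inequality,
\[
 f''\le\tfrac2pg^{2/p-1}g''=2(p-1)g^{2/p-1}\,\E\big[|X+tY|^{p-2}Y^2\big]\le2(p-1)\|Y\|_p^2 .
\]
Integrate twice, from $0$ to $1$.
\end{proof}

From now on, $\E_k$ denotes expectation conditional on the first $k$ steps, and
\[
 u_k=\theta_k-\theta^*,\qquad \Delta_k=u_k-u_{k-1}=-h_k+s_kb_k,\qquad v_k=d\,(c^2\eta_k^2+s_k^2).
\]

\begin{lemma}[Size of a step]\label{lem:step}
Let $2\le p\le2d$ and $Z_k=1+|b_k|/\sqrt d$.
\begin{enumerate}[label=(\alph*)]
\item If the vector $\ell$ is determined by the first $k-1$ steps, then $\|\ip{\ell,\Delta_k}\|_p\le C\sqrt{pv_k/d}\,\big\||\ell|\big\|_p$.
\item We have $|\Delta_k|\le\sqrt{v_k}\,Z_k$ and $\|Z_k^2e^{Z_k}\|_p\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
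The vector $h_k$ is parallel to $x_k$ and has length at most $c\sqrt d\,\eta_k$. For (a), condition on the past and scale so that $|\ell|=1$. Then
\[
 |\ip{\ell,\Delta_k}|\le c\eta_k\sqrt d\,\frac{|\ip{\ell,x_k}|}{|x_k|}+s_k|\ip{\ell,b_k}|
 \le\sqrt{\frac{v_k}d}\Big(|\ip{\ell,x_k}|+\big||x_k|-\sqrt d\big|+|\ip{\ell,b_k}|\Big),
\]
and \eqref{eq:gauss} applies. The first claim in (b) is the triangle inequality. For the second, $Z_k^2e^{Z_k}\le e^{2Z_k}\le e^{10+|b_k|^2/(8d)}$. The last variable has $L^{2d}$ norm $2^{1/4}e^{10}$, because $\E e^{|b_k|^2/4}=2^{d/2}$.
\end{proof}

\section{Proof for Section~\ref{sec:deteq}}\label{app:deteq}

We prove Theorem~\ref{thm:deteq}. Constants may now depend on all the bounds in its hypotheses. For $k<n$,
\begin{equation}\label{eq:sigma}
 \sigma_k^2=n^{-2}\int_{k/n}^{(k+1)/n}\tilde\sigma^2(t)\,\diff t=n^{-3}\tilde\sigma^2(k/n)+O(n^{-4}),\qquad\text{so}\qquad v_k\le C/n .
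\end{equation}
For $A=\sum_i\alpha_i\omega_i\omega_i^\top$, define the linear functionals
\[
 Q_k(A)=\tfrac12u_k^\top Au_k,\qquad q_t(A)=\frac1d\sum_i\alpha_iD_i(t).
\]
Then $Q_0=q_0$, $Q_k(\Sigma)=\cR(\theta_k)$ and $q_t(\Sigma)=R(t)$. Let $\cA$ be the set of such matrices with all $|\alpha_i|\le1$. It contains $I$ and is closed under $A\mapsto\Sigma A/B$. All estimates below are uniform in $A\in\cA$. The system \eqref{eq:ode} reads $\frac{\diff}{\diff t}q_t(A)=F_t(q_t,A)$, where
\[
 F_t(q,A)=-2\bar\eta(t)\,\mu(q(\Sigma))\,q(\Sigma A)+\gamma_n\bar\eta^2(t)\,\varphi(q(\Sigma))\frac{\tr(\Sigma A)}d+2c^2\gamma_n^2\tilde\sigma^2(t)\frac{\tr A}d .
\]

\paragraph{Step 1: one step of the ODE.}
The last two terms of \eqref{eq:ode} are nonnegative and bounded. Hence $D_i\ge0$, $D_i'\le C$, and $|q_t(A)|\le q_t(I)\le C$. As the right side of \eqref{eq:ode} is locally Lipschitz in $(D_i)$, this also gives existence and uniqueness on $[0,1]$. It follows that $q_t(A)$ is $C$-Lipschitz in $t$. Moreover $|\bar\eta(t)-\bar\eta(s)|^2\le|\tilde\eta^2(t)-\tilde\eta^2(s)|\le C|t-s|$, and $\tilde\sigma^2$ is Lipschitz. Therefore
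\begin{equation}\label{eq:euler}
 q_{k/n}(A)-q_{(k-1)/n}(A)=\tfrac1nF_{k/n}(q_{(k-1)/n},A)+O(n^{-3/2}).
\end{equation}
Next, let $Q=Q_k$ and $q=q_s$ for any $k$ and $s$. We have
\[
 \mu(Q(\Sigma))Q(\Sigma A)-\mu(q(\Sigma))q(\Sigma A)
 =\mu(Q(\Sigma))\,(Q-q)(\Sigma A)+\big[\mu(Q(\Sigma))-\mu(q(\Sigma))\big]q(\Sigma A).
\]
Here $\mu\le1$ and $|q(\Sigma A)|\le C$, and $\mu,\varphi$ are Lipschitz. So, however large $Q$ is,
\begin{equation}\label{eq:lip}
 |F_t(Q,A)-F_t(q,A)|\le C|(Q-q)(\Sigma A)|+C|(Q-q)(\Sigma)|.
\end{equation}

\paragraph{Step 2: one step of the algorithm.}
We claim that, for $k<n$,
\begin{equation}\label{eq:drift}
 \Big|\E_{k-1}Q_k(A)-Q_{k-1}(A)-\tfrac1nF_{k/n}(Q_{k-1},A)\Big|\le C(1+|u_{k-1}|^2)\,n^{-3/2}.
\end{equation}
Condition on the past. Write $u=u_{k-1}$ and $x=x_k$, evaluate the schedules at $k/n$, and evaluate $\mu,\varphi$ at $\cR(\theta_{k-1})$. With $r=x^\top u-z_k$ and $\xi=|x|/\sqrt d$, we have $h_k=wx/n$, where
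\[
 w=\min\Big(\tilde\eta,\frac{2}{\gamma_n\xi^2}\Big)\clip_{c/\xi}(r).
\]
Since $Q_k(A)-Q_{k-1}(A)=\ip{Au,\Delta_k}+\frac12\Delta_k^\top A\Delta_k$, the mean increment is
\begin{equation}\label{eq:three}
 -\frac1n\E\big[w\ip{Au,x}\big]+\frac1{2n^2}\E\big[w^2x^\top Ax\big]+\frac{s_k^2}2\tr A .
\end{equation}
Let $\bar w=\bar\eta\clip_c(r)$ be the value of $w$ at $\xi=1$. Gaussian integration by parts gives $\E[\bar wx]=\bar\eta\mu\Sigma u$, and by definition $\E\bar w^2=2\bar\eta^2\varphi$. So, by \eqref{eq:sigma}, replacing $w$ by $\bar w$ and $x^\top Ax$ by $\tr(\Sigma A)$ turns \eqref{eq:three} into $\frac1nF_{k/n}(Q_{k-1},A)+O(n^{-2})$.

It remains to bound the cost of these replacements. The numbers $w,\bar w$ have the same sign and modulus at most $\tilde\eta|r|$. The smaller modulus is at least $\min(\xi,1/\xi)^3\ge1-3|\xi-1|$ times the larger. Thus
\[
 |w-\bar w|\le C|r|\,|\xi-1|,\qquad |w^2-\bar w^2|\le Cr^2|\xi-1|.
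\]
We have $\|r\|_3\le C(1+|u|)$, and \eqref{eq:gauss} gives $\|\xi-1\|_3\le\|\xi^2-1\|_3\le C/\sqrt d$. H\"older's inequality with three factors, \eqref{eq:gauss} and $|\tr(\Sigma A)|\le d$ now yield
\begin{align*}
 \E\big|(w-\bar w)\ip{Au,x}\big|&\le C(1+|u|^2)/\sqrt d,\\
 \E\big|w^2x^\top Ax-\bar w^2\tr(\Sigma A)\big|&\le\E\big[w^2|x^\top Ax-\tr(\Sigma A)|\big]+d\,\E|w^2-\bar w^2|\le C(1+|u|^2)\sqrt d .
\end{align*}
As $d$ is of order $n$, this proves \eqref{eq:drift}.

\paragraph{Step 3: the moment recursion.}
Fix $2\le p\le2\sqrt d$. For $k<n$, put
\[
 E_k=\sup_{A\in\cA}\|Q_k(A)-q_{k/n}(A)\|_p,\qquad \bar E_k=\frac1n\sum_{j<k}E_j .
\]
These are finite by Lemma~\ref{lem:step}(b). The choice $A=I$ gives
\begin{equation}\label{eq:self}
 \big\||u_k|\big\|_p^2\le\big\||u_k|^2\big\|_p\le C(1+E_k).
\end{equation}
Fix $A\in\cA$ and let $Y_j=Q_j(A)-\E_{j-1}Q_j(A)$. By Lemma~\ref{lem:step}, \eqref{eq:sigma} and \eqref{eq:self},
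\[
 \|Y_j\|_p\le2\|\ip{Au_{j-1},\Delta_j}\|_p+\big\||\Delta_j|^2\big\|_p\le\frac Cn\sqrt{p(1+E_{j-1})}\qquad(j<n).
\]
Repeated use of Lemma~\ref{lem:rio} gives $\|\sum_{j\le k}Y_j\|_p\le Cp\,n^{-1/2}(1+\bar E_k)^{1/2}$. Now write $Q_k(A)-q_{k/n}(A)$ as the sum of its increments, and use \eqref{eq:euler} and \eqref{eq:drift}. Bounding the difference of the drifts by \eqref{eq:lip} and the remainders by \eqref{eq:self}, and then taking the supremum over $A$, we get
\[
 E_k\le\frac{Cp}{\sqrt n}(1+\bar E_k)^{1/2}+C\bar E_k+\frac C{\sqrt n}(1+\bar E_k)\le\frac{C'p}{\sqrt n}+C'\bar E_k .
\]
The last inequality uses $p/\sqrt n\le2\sqrt{\gamma_n}\le C$. By induction, $E_k\le C'p\,n^{-1/2}(1+C'/n)^k$. Taking $A=\Sigma/B$ proves \eqref{eq:main} for $k<n$.

\paragraph{Step 4: the last iterate and the tail bound.}
We have $s_n^2d/2=R_n-R(1)$, so
\[
 \cR(\theta_n)-R_n=\big(\cR(\theta_{n-1})-R(1)\big)+\ip{\Sigma u_{n-1},\Delta_n}+\tfrac12h_n^\top\Sigma(h_n-2s_nb_n)+\tfrac12s_n^2(b_n^\top\Sigma b_n-d).
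\]
Here $|h_n|+s_n\le C/\sqrt n$ and $v_n\le C$. Each of the four terms has $L^p$ norm at most $Cp/\sqrt n$: the first by Step 3, the second by Lemma~\ref{lem:step}(a) and \eqref{eq:self}, and the other two by \eqref{eq:gauss}. This completes \eqref{eq:main}.

Finally, $|R(t)-R(\lfloor tn\rfloor/n)|\le C/n$. The case $p=2$ gives the statements in expectation. The case $p=\log^2n$, with \eqref{eq:markov} and a union bound over $k$, gives the others with failure probability at most $ne^{-\log^2n}$. \qed

\section{Proofs for Section~\ref{sec:rates}}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

This proof uses Appendix~\ref{app:aux} but not Appendix~\ref{app:deteq}. Constants depend only on $B$ and $c$.

\paragraph{Step 1: the pull of a clipped step.}
We show that there is a constant $\kappa\in(0,1)$ such that, whenever $\eta_k\le1/(2d)$,
\begin{equation}\label{eq:pull}
 \E_{k-1}\ip{u,h_k}\ge\kappa\eta_k|u|\min(|u|,1),\qquad u=u_{k-1}.
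\end{equation}
Condition on the past and on $x_k$, and put $a=x_k^\top u$ and $m=c\sqrt d/|x_k|$. The function $a\mapsto\E\clip_m(a-z_k)$ is odd and has derivative $\P(|a-z_k|<m)$. Averaging over $z_k$ therefore gives
\[
 \E_{z_k}\ip{u,h_k}=\min\Big(\eta_k,\frac2{|x_k|^2}\Big)\,|a|\int_0^{|a|}\P(|t-z_k|<m)\,\diff t\ \ge0 .
\]
Let $\kappa_0>0$ be the minimum of $\P(|t-z_k|<c/2)$ over $t\in[0,1]$ and $\zeta\in[1/B,B]$. Consider the event that $|x_k|^2\le4d$ and $|a|\ge|u|/\sqrt B$. On this event the first factor equals $\eta_k$ and $m\ge c/2$, so the display is at least $\kappa_0\eta_k|u|\min(|u|,1)/B$. By Markov's inequality and $\lambda_{\min}\ge1/B$, the event has probability at least $\P(|G|\ge1)-1/4>1/16$, where $G\sim\mathcal N(0,1)$. This proves \eqref{eq:pull} with $\kappa=\kappa_0/(16B)$.

\paragraph{Step 2: the moment recursion.}
Let $V(u)=\cosh|u|-1$, $V_k=V(u_k)$, $p=2\sqrt d$ and $a_k=\|V_k\|_p$. We show that there is $C_0\ge1$, depending only on $B$, such that
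\begin{equation}\label{eq:rec}
 a_k\le(1-\kappa\eta_k)a_{k-1}+C_0v_k(1+a_{k-1})\qquad\text{if }\eta_k\le\frac1{2d}\text{ and }v_k\le1 .
\end{equation}
The function $V$ is smooth, with gradient $\sinh|u|\cdot u/|u|$. Its Hessian has eigenvalues $\cosh|u|$ and $\sinh|u|/|u|\le\cosh|u|$. Along the segment from $u_{k-1}$ to $u_k$, these are at most $(1+V_{k-1})e^{|\Delta_k|}$. By \eqref{eq:pull} and \eqref{eq:cosh}, we have $\E_{k-1}\ip{\nabla V(u_{k-1}),\Delta_k}\le-\kappa\eta_kV_{k-1}$. Taylor's formula and Lemma~\ref{lem:step}(b) then give
\[
 0\le V_k\le(1-\kappa\eta_k)V_{k-1}+Y_k+v_k(1+V_{k-1})Z_k^2e^{Z_k},\qquad
 Y_k=\ip{\nabla V(u_{k-1}),\Delta_k-\E_{k-1}\Delta_k}.
\]
The last term has $L^p$ norm at most $Cv_k(1+a_{k-1})$, because $Z_k$ is independent of the past. Since $|\nabla V|^2=V^2+2V$ and $p^2=4d$, Lemma~\ref{lem:step}(a) gives
\[
 (p-1)\|Y_k\|_p^2\le C\frac{p^2v_k}{d}\,\|V_{k-1}^2+2V_{k-1}\|_{p/2}\le C'v_ka_{k-1}(1+a_{k-1}).
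\]
By Lemma~\ref{lem:rio} and $1-\kappa\eta_k\ge1/2$,
\begin{align*}
 \|(1-\kappa\eta_k)V_{k-1}+Y_k\|_p&\le\big[(1-\kappa\eta_k)^2a_{k-1}^2+C'v_ka_{k-1}(1+a_{k-1})\big]^{1/2}\\
 &\le(1-\kappa\eta_k)a_{k-1}+C'v_k(1+a_{k-1}),
\end{align*}
and \eqref{eq:rec} follows.

\paragraph{Step 3: telescoping.}
Choose $\beta=4/\kappa$ and $K=\max(2\beta,9C_0c^2\beta^2)$. Write $t_k=k+n\tau$ and $\varepsilon=\gamma_n+\gamma_n^2/\rho^2$. Then $t_k\ge K(d+d/\rho)$ and $\eta_k=\beta/t_k\le1/(2d)$. For $k<n$ we have $\rho^2\sigma_k^2\le2\beta^2/t_k^3$, while $\rho^2\sigma_n^2=\beta^2/t_n^2$. Hence
\[
 v_k\le c^2\beta^2\Big(\frac d{t_k^2}+\frac{8d^2}{\rho^2t_k^3}\Big)\le\frac1{C_0t_k}\quad(k<n),\qquad
 v_n=c^2\beta^2\Big(\frac d{t_n^2}+\frac{4d^2}{\rho^2t_n^2}\Big)\le\min(1,C\varepsilon).
\]
So \eqref{eq:rec} applies at every step. For $k<n$, it gives $a_k\le(1-3/t_k)a_{k-1}+C_0v_k$. As $1-3/t_k\le(t_{k-1}/t_k)^3$, we obtain
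\[
 t_k^3a_k\le t_{k-1}^3a_{k-1}+C(d\,t_k+d^2/\rho^2).
\]
Sum over $k<n$, and use $t_{n-1}\ge\max(n,t_0)$:
\[
 a_{n-1}\le\min(1,\tau)^3a_0+C\varepsilon\le C'\varepsilon .
\]
The last inequality holds because $a_0\le\cosh B$ and $\min(1,\tau)\le3K(\sqrt{\gamma_n}+\gamma_n/\rho)\le6K\sqrt\varepsilon$. One more application of \eqref{eq:rec} gives $a_n\le C\varepsilon$. Finally $\cR(\theta_n)\le B|u_n|^2/2\le BV_n$, so $\|\cR(\theta_n)\|_{2\sqrt d}\le C\varepsilon$. This bounds the expectation, and \eqref{eq:markov} gives the tail bound. \qed

\subsection{Proof of Proposition~\ref{prop:eig}}\label{app:eig}

With $G\sim\mathcal N(0,1)$, set
\[
 m=\P\big((2M+2)G^2\le1\big),\qquad \beta=\frac3{2m\lambda_{\min}},\qquad \tau=\beta^2\lambda_{\max}\gamma_n+\frac{4\beta\gamma_n}\rho,\qquad T=t+\tau .
\]
Then $\tilde\eta=\beta/T\le1/\gamma_n$, so $\bar\eta=\tilde\eta$. As long as $R\le R(0)+1$, we have $\mu(R)\ge m$. Multiply \eqref{eq:ode} by $\lambda_i/d$ and sum, using $D_i\ge0$ and $\varphi\le1/2$:
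\[
 R'\le-\frac{3R}T+\frac{\beta^2\lambda_{\max}\gamma_n}{2T^2}+\frac{4\beta^2\gamma_n^2}{\rho^2T^3},\qquad\text{so}\qquad
 R(t)\le\frac{\tau^3}{T^3}R(0)+\frac{\beta^2\lambda_{\max}\gamma_n}{4T}+\frac{4\beta^2\gamma_n^2}{\rho^2T^2}.
\]
The right side is at most $R(0)+1/2$, so by continuity the bound holds on all of $[0,1]$. At $t=1$ we have $T\ge1$ and $(\tau/T)^3\le\min(1,\tau)^2\le2\beta^2\lambda_{\max}\gamma_n+32\beta^2\gamma_n^2/\rho^2$. Adding $R_n-R(1)\le2\beta^2\gamma_n^2/\rho^2$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Draw $\theta^*$ from the density $\varpi(\theta)=\prod_j\sqrt d\cos^2(\pi\sqrt d\,\theta_j/2)$ on the open cube $(-d^{-1/2},d^{-1/2})^d$, which lies in the open unit ball. Let $\hat\theta=\cM(\cD)$ and $\cE=2\,\E\cR(\hat\theta)$, where the expectation includes the prior. It suffices to bound $\cE$ from below, and we may assume it is finite. The scores of the prior and of the samples are
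\[
 S_0=\nabla\log\varpi(\theta^*),\qquad S_i=z_ix_i/\zeta^2\quad(1\le i\le n).
\]
Put $I_i=\E\ip{\hat\theta-\theta^*,S_i}$. For fixed data, let $f(\theta)$ be the product of $\varpi(\theta)$ and the likelihood. It vanishes on the boundary of the cube, so $\int\ip{\hat\theta-\theta,\nabla f(\theta)}\,\diff\theta=d\int f(\theta)\,\diff\theta$ for each value of $\hat\theta$. Integrating over the data and the algorithm gives
\begin{equation}\label{eq:identity}
 I_0+I_1+\dots+I_n=d .
\end{equation}
Direct computation gives $\E|S_0|^2=\pi^2d^2$ and $\E|\Sigma^{-1/2}\sum_{i\ge1}S_i|^2=nd/\zeta^2$. By Cauchy--Schwarz, which also justifies the use of Fubini's theorem above,
\begin{equation}\label{eq:cs}
 I_0\le\pi d\sqrt{B\cE},\qquad I_1+\dots+I_n\le\sqrt{nd\,\cE}/\zeta .
\end{equation}

Now fix $i\ge1$. Form $\cD'$ by replacing the $i$th sample with a fresh one from the same model, and let $\hat\theta'=\cM(\cD')$. Let $L$ be the density of $\cM(\cD)$ with respect to $\cM(\cD')$, evaluated at $\hat\theta'$. Given $\theta^*$ and both datasets, $L$ has mean $1$, and its second moment is at most $e^{\rho^2}$ by zCDP with $\alpha=2$. The score $S_i$ is independent of $(\hat\theta',\theta^*)$, so $W=\ip{\hat\theta'-\theta^*,S_i}$ has mean $0$ and variance $\cE/\zeta^2$. Hence
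\begin{equation}\label{eq:chi}
 I_i=\E[LW]=\E[(L-1)W]\le\sqrt{(e^{\rho^2}-1)\,\cE}\,/\zeta .
\end{equation}
Insert \eqref{eq:cs} and \eqref{eq:chi} in \eqref{eq:identity}, and divide by $d$:
\[
 1\le\sqrt\cE\,\bigg(\pi\sqrt B+B\min\Big\{\frac1{\sqrt{\gamma_n}},\ \frac{\sqrt{e^{\rho^2}-1}}{\gamma_n}\Big\}\bigg).
\]
Thus $C\cE\ge\min\{1,\gamma_n+\gamma_n^2/(e^{\rho^2}-1)\}$. If $\rho\le1$, the theorem follows from $e^{\rho^2}-1\le2\rho^2$. If $\rho>1$, it follows from $\min(1,\gamma_n+\gamma_n^2/\rho^2)\le2\min(1,\gamma_n)$. \qed

\end{document}
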